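# A Short Proof of the Convergence of Oja's Flow for Square Matrices with a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Oja flow evolves an orthonormal frame of $r$ vectors under a real $n\times n$ matrix, which need not be symmetric. Tsuzuki and Ohki treated the case where the real parts of the eigenvalues have a gap after the $m$th eigenvalue, with $r\le m<n$. Their theorem states that almost every frame converges exponentially to the set of frames in the dominant $m$-dimensional invariant subspace, and to a single frame if $r=m$. This note proves the theorem, with the same exponent, from one estimate. The solution is the linear flow multiplied by an $r\times r$ factor, and the boundedness of the solution controls that factor. No Riccati equation or graph coordinates are needed. The same factor gives a short proof that every full-rank initial matrix is attracted to the Stiefel manifold when the matrix is shifted to have a positive-definite symmetric part. Under both the gap and the shift conditions, convergence to the dominant frames extends to almost all initial matrices in Euclidean space.

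**Index Terms.** Oja flow, dominant invariant subspace, Stiefel manifold.

## I. Introduction

Principal component flows compute a few leading directions of a large matrix by integrating a differential equation. They originate in neural learning rules [1], [2], where the matrix is a covariance. They now also serve in low-rank filtering [3] and model reduction [4], where the matrix is usually not symmetric and the usual gradient arguments do not apply. This note shows that the convergence theory for such matrices can nevertheless be made very short.

### A. Background of the Oja Flow

For $A\in\mathbb R^{n\times n}$, $1\le r\le n$, and $\varepsilon>0$, the Oja flow is

$$
\varepsilon\frac{d}{dt}U(t)=\bigl(I_n-U(t)U(t)^\top\bigr)AU(t),\qquad U(0)=U_0\in\mathbb R^{n\times r}. \tag{1}
$$

It is normally started on the Stiefel manifold $\mathrm{St}(r,n):=\{X\in\mathbb R^{n\times r}\mid X^\top X=I_r\}$. The *shifted flow* is (1) with $A+aI_n$ in place of $A$. The two flows agree on $\mathrm{St}(r,n)$.

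The main theorem of Tsuzuki and Ohki [5, Thm. 12] describes the long-time behavior on the manifold under an eigenvalue gap. Two companion theorems concern attraction to the manifold [5, Thm. 9] and the volume of the domain of attraction [5, Thm. 17]. We reprove all three.

### B. Related Work

Several ingredients of our argument come from earlier studies.

1. Yan, Helmke, and Moore [6] analyzed the symmetric positive-definite case through a representation formula for the solution. Lemma 3 below can be read as a nonsymmetric form of that formula, with the square root left untaken.
2. Babaee and Sapsis [7, Thm. 2.4] showed that the solution differs from the linear flow by a right factor that solves a linear equation. This is identity (5) below.
3. Ohki [9, Sec. II-A and Remark 1] gave the shortest argument known to us, for $r=m$ and $U_0\in\mathrm{St}(r,n)$. It also starts from (5). We take from it the idea of integrating the velocity to obtain a limit point.
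4. Comparing the growth of two spectral components is the classical method for analyzing subspace iteration [10], [11].

Kuo, Lin, and Shieh [8] also established exponential convergence on the manifold for $r=m$. For the scope of that paper we rely on the account in [5].

### C. Contributions

1. Under a gap at any index $m$ with $r\le m<n$, we prove the main theorem of [5] from a single estimate (Theorem 6). The proof does not follow the moving subspace through a chart or a projector. It bounds the right factor using $\|U(t)\|=1$, and it reads off the position and the velocity of $U(t)$ from that bound.
2. For a shift that makes the symmetric part positive-definite, we prove attraction of every full-rank $U_0$ to the manifold (Theorem 4). A one-line inequality replaces the three preparatory lemmas of [5] and gives an exponent independent of $U_0$.
3. Under the gap condition, we identify the domain of attraction on the manifold exactly and prove that it has full volume (Theorem 8). If the shift condition also holds, almost every initial matrix in $\mathbb R^{n\times r}$ converges to the dominant frames (Corollary 9).

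### D. Organization and Notation

Section II records the known statements and how they were proved. Section III contains the new proofs, which use no result from Section II. Section IV concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\operatorname{dist}$ for the associated distance. We put $A_{\rm sym}:=(A+A^\top)/2$. The eigenvalues $\lambda_i=\lambda_i(A)$ are listed with multiplicity by decreasing real part. Bounds written with $O(\cdot)$ hold for all $t\ge0$, with constants that may depend on the matrix, $U_0$, and the chosen exponent. In all proofs and examples, time is rescaled so that $\varepsilon=1$.

The *gap condition* is

$$
r\le m<n,\qquad \gamma:=\operatorname{Re}\lambda_m-\operatorname{Re}\lambda_{m+1}>0. \tag{2}
$$

Under (2), $\Pi$ denotes the spectral projector of $A$ for $\lambda_1,\dots,\lambda_m$. It commutes with $A$ and has rank $m$. It is real, because the gap cannot separate a conjugate pair, but it need not be orthogonal. Define

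$$
\mathcal V_{m,r}:=\{X\in\mathrm{St}(r,n)\mid \operatorname{rank}\Pi X=r\},\qquad
\mathcal U_{m,r}:=\{X\in\mathrm{St}(r,n)\mid \Pi X=X\}.
$$

These are the sets used in [5]. Indeed, if $\Psi$ is an ordered Jordan basis and $X=\Psi\begin{bmatrix}K_{m,r}\\K_{m,\perp}\end{bmatrix}$, then $\Pi X=\Psi\begin{bmatrix}K_{m,r}\\0\end{bmatrix}$.

We use two textbook facts. First, by the Jordan form, for each $\delta>0$ there is $c>0$ such that, for $t\ge0$,

$$
\|e^{-tA}\Pi\|\le c\,e^{-(\operatorname{Re}\lambda_m-\delta/2)t},\qquad
\|e^{tA}(I_n-\Pi)\|\le c\,e^{(\operatorname{Re}\lambda_{m+1}+\delta/2)t}. \tag{3}
$$

Second, if $X\in\mathbb R^{n\times r}$ has rank $r$, then $X(X^\top X)^{-1/2}$ lies in $\mathrm{St}(r,n)$ and has the same column space as $X$. In terms of the singular values $\sigma_i(X)$,

$$
\|X-X(X^\top X)^{-1/2}\|=\max_i|\sigma_i(X)-1|\le\|I_r-X^\top X\|. \tag{4}
$$

## II. Summary of Existing Results

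### A. Convergence in Euclidean Space

**Proposition 1** ([5, Thm. 9]). *If $a\ge0$, $A_{\rm sym}+aI_n>0$, and $\operatorname{rank}U_0=r$, then the shifted flow approaches $\mathrm{St}(r,n)$ exponentially.*

The proof in [5] solves a Riccati equation for $UU^\top$ by a quoted formula. It then deduces that the rank is preserved, bounds the singular values by a block computation, and applies a Lyapunov function.

### B. Convergence on the Stiefel Manifold

**Proposition 2** ([5, Thms. 12 and 17]). *Assume (2).*

1. *A solution of (1) starting in $\mathcal V_{m,r}$ approaches the invariant set $\mathcal U_{m,r}$ with exponent $-(\gamma-\delta)/\varepsilon$, for arbitrarily small $\delta>0$. If $r=m$, it converges exponentially to a point of that set.*
2. *The set $\mathcal V_{m,r}$ has full volume in $\mathrm{St}(r,n)$.*

For the first statement, [5] uses the Riccati equation to identify $UU^\top$ with the orthogonal projector onto the columns of $e^{tA}U_0$. It then rescales the formula for this projector in Jordan coordinates, in one way for $r\le m$ and in another for $r=m$.

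The shorter route in [9] has four steps:

1. Identify the column space of $U(t)$.
2. Invert the upper block of $U(t)$ in spectral coordinates, which gives a decaying graph coordinate.
3. Pass to convergence of the projector $UU^\top$.
4. Bound the velocity by the projector error and integrate.

This route needs $r=m$, because the upper block must be square. The proof below omits steps 2 and 3 and applies to all $r\le m$.

For the second statement, [5] shows that $\mathcal V_{m,r}$ is open and dense. That alone is not sufficient, since a closed nowhere dense set can have positive measure. We use Gaussian initial values instead, as suggested for $r=m$ in [9, Sec. II-A].

## III. Convergence Analysis of the Oja Flow

We first factor the solution and obtain attraction to the manifold. We then prove the main theorem and determine the domain of attraction. Theorem 6 depends only on Lemma 3 and the facts (3) and (4).

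### A. Convergence to the Stiefel Manifold

**Lemma 3.** *Let $U(t)$ solve (1) with $\varepsilon=1$ and any $U_0\in\mathbb R^{n\times r}$. On its interval of existence, there is an invertible $S(t)\in\mathbb R^{r\times r}$ such that*

$$
U(t)=e^{tA}U_0S(t), \tag{5}
$$

$$
I_r-U(t)^\top U(t)=S(t)^\top(I_r-U_0^\top U_0)S(t). \tag{6}
$$

*In particular, a solution starting in $\mathrm{St}(r,n)$ stays there and exists for all $t\ge0$.*

*Proof.* Put $M:=U^\top AU$ and $D:=I_r-U^\top U$. Then

$$
\dot U=AU-UM,\qquad \dot D=-M^\top D-DM,
$$

where the second equation follows from the first by the product rule. Regard these as linear equations with the given continuous coefficient $M(t)$. Let $S$ solve $\dot S=-SM$ with $S(0)=I_r$. It is invertible because it is a fundamental matrix.

The right-hand sides of (5) and (6) solve the same two linear equations with the same initial values, so uniqueness gives both identities. If $D(0)=0$, then $D\equiv0$. The solution is then bounded and hence global. ∎

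**Theorem 4.** *Suppose that $b:=\lambda_n(A_{\rm sym})+a>0$. Let $U_0$ have rank $r$ and smallest singular value $\sigma$. Then the shifted flow exists for all $t\ge0$, and*

$$
\operatorname{dist}\bigl(U(t),\mathrm{St}(r,n)\bigr)\le\|I_r-U(t)^\top U(t)\|\le\frac{\|I_r-U_0^\top U_0\|}{1+\sigma^2(e^{2bt/\varepsilon}-1)}. \tag{7}
$$

*Proof.* Put $B:=A+aI_n$. For every $z\in\mathbb R^n$ we have $\frac{d}{dt}\|e^{tB}z\|^2\ge2b\|e^{tB}z\|^2$, and so $\|e^{tB}z\|\ge e^{bt}\|z\|$.

Apply Lemma 3 to $B$. For $x\in\mathbb R^r$ and $y:=S(t)x$, identities (5) and (6) give

$$
\|x\|^2=\|y\|^2+\|e^{tB}U_0y\|^2-\|U_0y\|^2\ge\bigl(1+\sigma^2(e^{2bt}-1)\bigr)\|y\|^2 .
$$

Hence $\|S(t)\|^2\le\bigl(1+\sigma^2(e^{2bt}-1)\bigr)^{-1}$, and (6) yields the second inequality in (7). Thus $U$ is bounded and global. The first inequality is (4), which applies because $U(t)$ has rank $r$ by (5). ∎

This proves Proposition 1. The exponent in (7) is $-2b/\varepsilon$, whereas the estimate in [5] gives $-2b\min\{1,\sigma^2\}/\varepsilon$.

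**Example 5.** For $n=r=1$, the shifted flow is $\dot u=bu(1-u^2)$. Its solution satisfies
$$
1-u(t)^2=\frac{1-u_0^2}{1+u_0^2(e^{2bt}-1)},
$$
so the second inequality in (7) is an equality.

### B. Convergence on the Stiefel Manifold

The dominant part of $e^{tA}U_0$ grows at least like $e^{t\operatorname{Re}\lambda_m}$, up to a polynomial factor, while $U(t)$ has norm one. The factor $S(t)$ must cancel this growth, and in doing so it suppresses every slower mode. The following proof makes this precise.

**Theorem 6.** *Assume (2), and let $0<\delta<\gamma$. The set $\mathcal U_{m,r}$ is invariant under (1). For every $U_0\in\mathcal V_{m,r}$,*

$$
\operatorname{dist}\bigl(U(t),\mathcal U_{m,r}\bigr)=O\bigl(e^{-(\gamma-\delta)t/\varepsilon}\bigr).
$$

*If in addition $r=m$, there is $U_\infty\in\mathcal U_{r,r}$ such that $\|U(t)-U_\infty\|=O\bigl(e^{-(\gamma-\delta)t/\varepsilon}\bigr)$.*

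*Proof.* Put $\mu:=\gamma-\delta$, and let $L$ be a left inverse of $\Pi U_0$. Multiplying (5) on the left by $Le^{-tA}\Pi$ gives

$$
S(t)=Le^{-tA}\Pi\,U(t). \tag{8}
$$

By Lemma 3, $\|U(t)\|=1$. Therefore (3) shows that every constant $Y\in\mathbb R^{n\times r}$ with $\Pi Y=0$ satisfies

$$
\|e^{tA}YS(t)\|\le\|e^{tA}(I_n-\Pi)\|\,\|Y\|\,\|L\|\,\|e^{-tA}\Pi\|=O(e^{-\mu t}). \tag{9}
$$

We apply this to two choices of $Y$.

*1) Position.* Take $Y:=(I_n-\Pi)U_0$, and put $V:=\Pi U=e^{tA}\Pi U_0S$, which has rank $r$. By (5) and (9),
$$
U-V=e^{tA}YS=O(e^{-\mu t}).
$$
Hence $V^\top V=I_r+O(e^{-\mu t})$. By (4), the point $V(V^\top V)^{-1/2}\in\mathcal U_{m,r}$ is within $O(e^{-\mu t})$ of $V$, and so of $U$. If $U_0\in\mathcal U_{m,r}$, then $Y=0$ and $U=\Pi U$ for all $t$, which proves invariance.

*2) Velocity.* Let $r=m$. The columns of $\Pi U_0$ then form a basis of the range of $\Pi$, so $\Pi AU_0=\Pi U_0R$ for some $R\in\mathbb R^{r\times r}$. Take $Y:=AU_0-U_0R$, which satisfies $\Pi Y=0$. Since $I_n-UU^\top$ annihilates $e^{tA}U_0=US^{-1}$,

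$$
\dot U=(I_n-UU^\top)e^{tA}(U_0R+Y)S=(I_n-UU^\top)e^{tA}YS=O(e^{-\mu t}). \tag{10}
$$

Integration over $[t,\infty)$ gives a limit $U_\infty$ with $\|U(t)-U_\infty\|=O(e^{-\mu t})$. By step 1, $U_\infty$ lies in the closed set $\mathcal U_{r,r}$. ∎

**Example 7.** For $r=1$, the solution on the sphere is $e^{tA}U_0/\|e^{tA}U_0\|$. Let $U_0=[1,0,1]^\top/\sqrt2$, and consider

$$
A_1=\begin{bmatrix}0&-1&0\\1&0&0\\0&0&-1\end{bmatrix}\ (m=2),\qquad
A_2=\begin{bmatrix}1&0&0\\0&0&1\\0&0&0\end{bmatrix}\ (m=1).
$$

In both cases $\gamma=1$. For $A_1$, the solution is the normalization of $[\cos t,\sin t,e^{-t}]^\top$, which approaches the circle $\mathcal U_{2,1}$ and has no limit. For $A_2$, it is the normalization of $[e^t,t,1]^\top$, whose distance to $\mathcal U_{1,1}$ is asymptotic to $te^{-t}$. Thus neither the condition $r=m$ in the last assertion nor the loss $\delta$ can be removed in general.

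### C. Evaluation of the Domain of Attraction

The normalized volume on $\mathrm{St}(r,n)$ is the unique probability measure invariant under left multiplication by orthogonal matrices [12].

**Theorem 8.** *Assume (2). Then $\mathcal V_{m,r}$ has full volume in $\mathrm{St}(r,n)$. A solution of (1) starting in $\mathrm{St}(r,n)$ approaches $\mathcal U_{m,r}$ if and only if $U_0\in\mathcal V_{m,r}$.*

*Proof.* Let $G\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. The columns of $\Pi G$ are independent, and each has a density on the range of $\Pi$, whose dimension is $m\ge r$. Almost surely, each column avoids the span of the preceding ones. Hence $\operatorname{rank}\Pi G=r$ and $G(G^\top G)^{-1/2}\in\mathcal V_{m,r}$. The law of $G(G^\top G)^{-1/2}$ is invariant under left multiplication by orthogonal matrices, so it is the normalized volume. This proves the first assertion.

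Theorem 6 gives the "if" part. If $\operatorname{rank}\Pi U_0<r$, then (5) provides, at each time $t$, a unit vector $x$ with $\Pi U(t)x=0$. For every $\bar U\in\mathcal U_{m,r}$,
$$
1=\|\Pi(\bar U-U(t))x\|\le\|\Pi\|\,\|\bar U-U(t)\|.
$$
The distance to $\mathcal U_{m,r}$ therefore never falls below $1/\|\Pi\|$. ∎

Theorems 6 and 8 prove Proposition 2. The discussion after [5, Thm. 17] also describes convergence from outside the manifold, first to the manifold and then along it. A trajectory starting outside never reaches the manifold, by (6), so this needs a separate argument. The proof of Theorem 6 supplies one.

**Corollary 9.** *Assume (2) and $A_{\rm sym}+aI_n>0$. Let $U_0\in\mathbb R^{n\times r}$ satisfy $\operatorname{rank}\Pi U_0=r$, which holds for Lebesgue-almost every $U_0$. Put $\nu:=\operatorname{Re}\lambda_m(A)+a$, and let $0<\mu<\min\{\gamma,2\nu\}$. Then the shifted flow satisfies*

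$$
\operatorname{dist}\bigl(U(t),\mathcal U_{m,r}\bigr)=O(e^{-\mu t/\varepsilon}).
$$

*If $r=m$, it converges to a point of $\mathcal U_{r,r}$ at the same rate.*

*Proof.* The almost-everywhere claim was shown in the proof of Theorem 8, since $G$ has a positive density. The matrix $B:=A+aI_n$ has the same $\Pi$ and $\gamma$ as $A$, and $\nu\ge\lambda_n(B_{\rm sym})>0$.

Repeat the proof of Theorem 6 for $B$, using $\delta:=\min\{\gamma,2\nu\}-\mu$ in (3). The solution is bounded by Theorem 4, so (9) still holds. Moreover, (8) gives
$$
\|S\|^2=O(e^{-(2\nu-\delta)t})=O(e^{-\mu t}).
$$
By (6), $U^\top U=I_r+O(e^{-\mu t})$, which is enough for the distance estimate in step 1.

In step 2, put $D_0:=I_r-U_0^\top U_0$. Identities (5) and (6) now give
$$
(I_n-UU^\top)e^{tB}U_0=U(I_r-U^\top U)S^{-1}=US^\top D_0 .
$$
So (10) acquires the extra term $US^\top D_0RS$, which is also $O(e^{-\mu t})$, and the integration goes through as before. ∎

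## IV. Conclusion

Under the gap condition (2), the convergence theorem of [5] follows from the factorization $U=e^{tA}U_0S$ and the bound that $\|U\|=1$ imposes on $S$. One estimate controls the distance to the dominant frames for all $r\le m$ and the velocity for $r=m$. When the shifted matrix has a positive-definite symmetric part, the same factor also handles full-rank initial values outside the manifold.

Lemma 3 remains valid for a continuous time-varying matrix if $e^{tA}$ is replaced by the transition matrix. The tracking problem raised in [5], which is not treated here, is therefore a natural next use of the method.
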